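# Stationary continuations of Gaussian random fields on the sphere

Claude

*Autonomous unpublished manuscript*

**Keywords:** Deformation; Great circle; Nonstationary covariance; Turning bands; Winding number

**Abstract.** We ask when a Gaussian random field on the sphere is the restriction of a stationary field of some $\mathbb R^m$ to a smoothly embedded sphere. We treat nondegenerate covariances, isotropic or not, with a Matérn-type singularity of smoothness $\nu>0$. The increments of every such field have a stationary continuation. Now suppose that the variance is one and that an arbitrarily small independent random constant is added. For $\nu\le 1/2$ and for $\nu>1$, the field has a stationary continuation if and only if its correlation is that of a circle-valued random field. For $1/2<\nu\le1$, the same holds with a circle-valued field that does not wind around any loop, and this requirement cannot be omitted. The dimension $m$ depends on the covariance and on the added constant.

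## 1. Introduction

The continuous spectral and turning bands methods (Shinozuka, 1971; Matheron, 1973) simulate a stationary random field by adding independent plane waves. To bring these methods to the sphere, Emery et al. (2019) continued an isotropic field to $\mathbb R^3$. Their continuation is nonstationary, so the waves need correlated weights, the covariance is biased, and the harmonic expansion must be truncated. Later algorithms avoid these costs by giving up plane waves (Alegría et al., 2020).

This leaves open whether a stationary continuation exists. For the round sphere in $\mathbb R^3$ it often does not, since an isotropic correlation obtained in this way never falls below $-0.22$ (Gneiting, 2013). The sphere can, however, be placed in a Euclidean space in many other ways.

The same question underlies the deformation approach to nonstationarity of Sampson and Guttorp (1992). Deformations that preserve the dimension were studied by Perrin and Senoussi (2000) and, on spheres, by Porcu et al. (2020). Perrin and Meiring (2003) obtained second-order stationarity by doubling the dimension, and Perrin and Schlather (2007) treated finite sets of points. These two results motivate the dimension expansion models of Bornn et al. (2012). They cannot in general supply a stationary field on the whole ambient space, because such a field need not exist (Section 3.2).

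Here we answer the question, up to an additive random constant, for the fields of Matérn type defined in Section 2.1. This class contains the Whittle–Matérn fields with smooth variable coefficients and the exponential model in great circle distance. With $\nu$ denoting the smoothness, our results are the following:

- The increments of every field of Matérn type are exactly those of a stationary field restricted to an embedded sphere.
- For $\nu\le1/2$ and for $\nu>1$, the infimum of the variances of such stationary fields is determined by a condition on finite sets of points.
- For $1/2<\nu\le1$ there is exactly one further obstruction. It is topological, and it occurs for every $\nu$ in this range.

We know of no earlier necessary and sufficient condition of this kind.

The proofs draw on several sources. We use the embedding theorem and the linearization device of Nash (1956), and quadratic coordinates in the spirit of Perrin and Meiring (2003). Splitting a field into stationary and regular parts has a precedent for log-correlated fields (Junnila et al., 2019; Aru et al., 2022). Our smoothing of circle-valued fields adapts constructions for Sobolev maps (Bethuel, 1991; Bourgain et al., 2000; Brezis and Mironescu, 2015).

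Section 2 defines the class of fields and states the results. Section 3 describes the resulting algorithm and gives examples, and Section 4 is a short discussion. The proofs are in Appendix A.

## 2. Random fields on the sphere and their stationary continuations

### 2.1. Gaussian fields of Matérn type

Let $\mathbb S^2$ be the unit sphere of $\mathbb R^3$ and $\theta=\theta(x,y)$ the great circle distance. A *kernel* is a real, symmetric, continuous function on $\mathbb S^2\times\mathbb S^2$, and *smooth* means $C^\infty$. We write $X\preceq X'$ when $X'-X$ is positive semi-definite. Gaussian fields are centered. For $\nu>0$, let

$$\kappa_\nu(t)=\frac{2^{1-\nu}}{\Gamma(\nu)}\,t^\nu \mathcal K_\nu(t),\qquad M(x,y)=\kappa_\nu(|x-y|)$$

be the Matérn function and its chordal version, where $\mathcal K_\nu$ is the modified Bessel function.

A kernel $R$ has *order* $\beta>0$ if it is smooth off the diagonal and, in local coordinates,

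$$\big|\partial_p^a\partial_z^b\,R(p+z/2,\,p-z/2)\big|\le c_{ab}\,|z|^{\beta-|b|}$$

for all multi-indices $a,b$. We write $X\equiv X'$ if, near the diagonal, $X-X'$ is the sum of a smooth kernel and a kernel of some order $\beta>2\nu$.

A covariance $C$ is of *Matérn type* with smoothness $\nu$ if $C\succeq cM$ for some $c>0$ and one of the following holds:

**(I)** $C$ is smooth off the diagonal, and $C\equiv\kappa_\nu(d_g)$, where $d_g$ is the distance of some smooth Riemannian metric $g$.

**(II)** $C$ is a function of $\theta$, smooth on $(0,\pi)$, with $C(x,y)\equiv A\kappa_\nu(\theta)$ and $C(x,-y)\equiv B\kappa_\nu(\theta)$ for constants $|B|<A$.

Type (I) allows the variance, range and anisotropy to vary in space. By Seeley (1967), it contains the kernel of $\mathcal L^{-\nu-1}$ for every positive definite, self-adjoint, second-order elliptic operator $\mathcal L$ with smooth coefficients. These are the models of Lindgren et al. (2011). Type (II) accommodates the antipodal singularity of great circle models.

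### 2.2. Continuation to $\mathbb R^m$

Let $\mathcal S$ be the set of kernels of the form

$$K(\Phi(x)-\Phi(y)),\tag{2.1}$$

where $m$ is finite, $K$ is a continuous stationary covariance on the whole of $\mathbb R^m$, and $\Phi:\mathbb S^2\to\mathbb R^m$ is smooth. Appending $x$ to $\Phi(x)$ shows that $\Phi$ can be taken to be an embedding. A Gaussian field has a *stationary continuation* if its covariance belongs to $\mathcal S$.

**Theorem 2.1.** *Let $Z$ be a Gaussian field on $\mathbb S^2$ whose covariance is of Matérn type, with any smoothness $\nu>0$. There are a smooth embedding $\Phi:\mathbb S^2\to\mathbb R^m$ and a stationary Gaussian field $Y$ on $\mathbb R^m$ such that*

$$\{Z(x)-Z(y)\}_{x,y}\overset{d}{=}\{Y(\Phi(x))-Y(\Phi(y))\}_{x,y}.$$

The variance of $Y$ cannot be chosen freely. A *phase representation* of a correlation $C$ is a complex random field $u$ such that

$$|u(x)|=1,\qquad C(x,y)=\operatorname{Re}\mathbb E\,u(x)\overline{u(y)}.\tag{2.2}$$

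By compactness, one exists if and only if every finite matrix $[C(x_i,x_j)]$ is a convex combination of matrices $[\cos(\varphi_i-\varphi_j)]$.

If $C$ is of Matérn type with $\nu>1/2$, Kolmogorov's criterion gives $u$ a continuous version along any Lipschitz loop. We call $u$ *winding-free* if, for each such loop, this version has winding number zero almost surely.

**Theorem 2.2.** *Let $C$ be a correlation of Matérn type with smoothness $\nu$. Then $C+\delta\in\mathcal S$ for every $\delta>0$ if and only if*

1. *$C$ has a phase representation, when $\nu\le1/2$ or $\nu>1$;*
2. *$C$ has a winding-free phase representation, when $1/2<\nu\le1$.*

**Proposition 2.3.** *Let $1/2<\nu\le1$. For small $\eta>0$, the isotropic correlation*

$$C_\eta=(1-\eta)\,\frac{\pi}{4}\cos\theta\;{}_2F_1\!\left(\tfrac12,\tfrac12;2;\cos^2\theta\right)+\eta M$$

*is of Matérn type with smoothness $\nu$ and has a phase representation, but no winding-free one.*

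Adding $\delta$ to $C$ means adding an independent $N(0,\delta)$ constant to the field, which leaves the variogram unchanged. Theorem 2.2 also gives the infimum of the variances of $Y$ in Theorem 2.1. If $\gamma$ is the variogram of $Z$, it is the infimum of the $\sigma^2$ for which $1-\gamma/\sigma^2$ satisfies condition 1 or 2 (Section A.5).

The range $(1/2,1]$ has an informal explanation. A jump of $u$ across a random curve contributes about $\theta$ to the variogram, so for $\nu\le1/2$ one can afford to cut the phase. A vortex contributes about $\theta^2\log(1/\theta)$, so for $\nu>1$ there are no vortices. In between, vortices can occur and cannot be cut.

## 3. Simulation algorithm

Let $\Phi$ and $K$ be provided by either theorem, and put $\sigma^2=K(0)$. For a positive integer $L$, we need:

1. independent vectors $\omega_1,\dots,\omega_L$ drawn from the normalized spectral measure of $K$;
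2. independent phases $\phi_1,\dots,\phi_L$, uniform on $[0,2\pi]$ and independent of the vectors.

The simulated field is the ordinary spectral turning bands sum

$$Z_{\rm sim}(x)=\sigma\sqrt{\frac2L}\sum_{l=1}^L\cos\big(\langle\omega_l,\Phi(x)\rangle+\phi_l\big).\tag{3.1}$$

### 3.1. Moments and distribution of $Z_{\rm sim}$

For every $L$, the field (3.1) has mean zero and covariance (2.1). It therefore reproduces the target variogram exactly. Its finite-dimensional distributions converge to those of $Y\circ\Phi$ as $L\to\infty$. Each cosine has the same marginal law whatever the model, so the Berry–Esseen bound for the marginals is an absolute constant times $L^{-1/2}$.

### 3.2. Examples

The powered exponential model $\exp(-(\theta/a)^{2\nu})$, with $0<\nu\le1/2$, satisfies (II). Here $B=0$ if $\nu<1/2$, and $B=-e^{-\pi/a}A$ if $\nu=1/2$. Under (II), the Schoenberg coefficients are $(A+(-1)^nB+o(1))$ times those of $M$, by fact (F4) below. For this model they are all positive (see Gneiting, 2013), so $C\succeq cM$. A phase representation is $u=e^{iW}$, where $W$ is Gaussian with variogram $(\theta/a)^{2\nu}$. Hence $C+\delta\in\mathcal S$ for all $a,\delta>0$.

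In contrast, $\cos\theta$ has no phase representation. Such a field $u$ would contain only harmonics of degree one, and a complex linear form vanishes somewhere on $\mathbb S^2$. This reflects the existence of extreme correlation matrices of rank three (Grone et al., 1990). Condition (2.2) is closed under pointwise limits. So, for every $\nu$ and small $\eta>0$, the correlation $(1-\eta)\cos\theta+\eta M$ has no stationary continuation in any dimension.

## 4. Discussion

For fields of Matérn type, nonstationarity of the variogram can always be removed by an embedding. The price is a larger variance, and Theorem 2.2 says how much larger it must be.

These are existence results. The proofs use compactness and separation arguments, and give neither a bound on $m$ nor a numerical procedure for $\Phi$ and $K$. We also do not decide when $\delta=0$ is allowed in Theorem 2.2. Infinitely smooth covariances and spatially varying smoothness lie outside our class.

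## Appendix A. Proofs

### A.1. Preliminaries

Write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and $X[\mu]=\iint X\,d\mu\,d\mu$. Let $K_f^\Phi$ denote the kernel (2.1) when $K$ has spectral density $f$.

The set $\mathcal S$ contains the positive constants and is closed under sums, products and exponentiation. For $E\in\mathcal S$, let $E^{(n)}\in\mathcal S$ be the part that comes from frequencies $|\omega|>n$. Then $E-E^{(n)}$ is smooth, $0\preceq E^{(n+1)}\preceq E^{(n)}\preceq E$, and $E^{(n)}\to0$ uniformly.

We use four facts. For Sobolev spaces and pseudodifferential operators, see Taylor (1996).

**(F1)** Let $H$ be the real Sobolev space $H^{-\nu-1}(\mathbb S^2)$. For an embedding $\Phi$, restriction maps $H^{\nu+m/2}(\mathbb R^m)$ onto $H^{\nu+1}(\mathbb S^2)$. It has a bounded right inverse $\mathcal E$ that sends smooth functions into $C_c^\infty$. By duality, $K_f^\Phi[\mu]\asymp\|\mu\|_H^2$ whenever $f\asymp\langle\omega\rangle^{-m-2\nu}$. This applies to $M$, and we use $M[\mu]^{1/2}$ as the norm of $H$. Put

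$$\|X\|=\inf\{\lambda:-\lambda M\preceq X\preceq\lambda M\}.$$

Kernels of finite norm extend to bounded quadratic forms on $H$, and smooth kernels give compact forms. If $\|X_n\|$ is bounded and $X_n\to0$ in $L^1$, then $X_n[\mu]\to0$ for all $\mu\in H$, because smooth densities are dense in $H$.

**(F2)** We have $\|XX'\|\le c_\nu\|X\|\|X'\|$. Indeed, if both norms are at most one, Schur's theorem applied to the products of $M\pm X$ and $M\pm X'$ gives $-M^2\preceq XX'\preceq M^2$. Moreover $M^2\preceq c_\nu M$, because $f*f\lesssim f$ for $f=\langle\omega\rangle^{-3-2\nu}$ on $\mathbb R^3$.

**(F3)** We have $\kappa_\nu(\sqrt t)=a(t)+t^\nu b(t)$ with $a,b$ entire and $b(0)\ne0$, where $t^\nu$ is replaced by $t^\nu\log t$ for integer $\nu$. Consequently, if $\rho=d_g^2+O(d_g^3)$ and $k>0$ are smooth kernels, then $k\,\kappa_\nu(\sqrt\rho)\equiv\kappa_\nu(d_{g'})$ with $g'=k(x,x)^{1/\nu}g$.

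**(F4)** A kernel of order $\beta$ defines a pseudodifferential operator of order $-2-\beta$. Cut off near the diagonal, $\kappa_\nu(d_g)$ defines one of order $-2-2\nu$. Thus a covariance of Matérn type is the kernel of $T_1+T_2J$, where $T_1,T_2$ have order $-2-2\nu$ and $J$ is the antipodal map. In particular, $\|C\|<\infty$.

For a matrix $Q$ near the identity, put $Q\cdot x=Qx/|Qx|$. The generator $V$ of a one-parameter group of these maps commutes with $J$, and $[V,T_i]$ has the same order as $T_i$. So $VC+CV^*=[V,C]-C\operatorname{div}V$ is a bounded form on $H$. Integrating along the group gives

$$\|C(Q\cdot x,Q\cdot y)-C(x,y)\|\lesssim|Q-I|.\tag{A.1}$$

### A.2. Extracting a stationary part

**Lemma A.1.** *Every metric $g$ has an isometric embedding $\Phi:\mathbb S^2\to\mathbb R^m$ with the following properties.*

*(a) A kernel $R$ of order $\beta$ equals $F(\Phi(x)-\Phi(y))$, where $F$ is real and even and $|\widehat F|\le c\langle\omega\rangle^{-m-\beta}$. The constant $c$ is controlled by finitely many of the derivative bounds of $R$.*

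*(b) If $D$ is smooth off the diagonal and $D\equiv\kappa_\nu(d_g)$, then $D=K_f^\Phi+S$, with $S$ smooth and $f\asymp\langle\omega\rangle^{-m-2\nu}$.*

*Proof.* For small $\varepsilon$, the metric induced by $\varepsilon(x,xx^\top)$ is smaller than $g$. By Nash (1956), the difference is induced by a smooth map $\Phi_1$. Put $\Phi=(\Phi_1,\varepsilon x,\varepsilon xx^\top)$.

For $h=(h_1,\varepsilon z,\varepsilon W)$ with $z\neq0$, let $p(h)$ be the component of $Wz/|z|^2$ orthogonal to $z$, and let $r=(|p|^2+|z|^2/4)^{1/2}$. If $h=\Phi(x)-\Phi(y)$, then $z=x-y$, $p=(x+y)/2$, $r=1$, and $|h|\le c_1|z|$ for a fixed $c_1$. Define $F(0)=0$ and

$$F(h)=\chi_0(r)\,\chi_1(|h|/|z|)\,R\Big(\frac{p+z/2}{r},\frac{p-z/2}{r}\Big).$$

Here $\chi_0\in C_c^\infty(1/2,2)$ equals one at $1$, and $\chi_1\in C_c^\infty(\mathbb R)$ equals one on $[0,c_1]$. Then $F$ is even, has compact support, and reproduces $R$.

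On the support of $F$, the two arguments of $R$ are at distance $|z|/r\asymp|h|$. Since $p$ is homogeneous of degree zero, the chain rule gives $|\partial^aF(h)|\lesssim|h|^{\beta-|a|}$. A smooth dyadic piece of $F$ at $|h|\asymp2^{-j}$ therefore has Fourier transform

$$O\big(2^{-j(m+\beta)}\min\{1,(2^j/|\omega|)^k\}\big)$$

for every $k$. Summing over $j$ with $k>m+\beta$ proves (a).

By (F3), $D-\kappa_\nu(|\Phi(x)-\Phi(y)|)$ is a smooth kernel plus a kernel of order $\beta>2\nu$. By (a), the latter perturbs the Matérn spectral density by $O(\langle\omega\rangle^{-m-\beta})$. Moving the part of this perturbation inside a large ball into $S$ proves (b). ∎

**Lemma A.2.** *A covariance of Matérn type can be written both as $C=E+S$ and as $C=C_1+E'$, where $E,E'\in\mathcal S$, $S$ is smooth, and $C_1$ is a covariance of type (I).*

*Proof.* For type (I), use Lemma A.1 and $E'=0$. For type (II), let $e$ be uniform on $\mathbb S^2$, let $q$ be an odd polynomial, and put

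$$k(x,y)=\mathbb E\cos\Big(\frac\pi2\big(q(\langle e,x\rangle)-q(\langle e,y\rangle)\big)\Big).$$

This is a smooth isotropic correlation. It lies in $\mathcal S$, with monomials as coordinates. If $q$ is close to the sign function in $L^1[-1,1]$, then $\tau=k(x,-x)$ is close to $-1$. Since $|B|<A$, we can thus choose $q$ and $A_1,A_2>0$ with

$$A_1+\tau A_2=B,\qquad A_1+A_2<A.$$

Near $\theta=\pi$, the kernel $C-(A_1+A_2k)\kappa_\nu(\sin\theta)$ is a smooth kernel plus $r(\sin\theta)$. Here $r$ is supported in $[0,1/2]$ and $|r^{(j)}(t)|\lesssim t^{\beta-j}$ with $\beta>2\nu$. Note that $\sin\theta=|xx^\top-yy^\top|/\sqrt2$. By the dyadic estimate above, the Fourier transform of $A_1\kappa_\nu(|h|)+r(|h|)$ on $\mathbb R^9$ is positive outside a ball. Hence some $E_0\in\mathcal S$ differs by a smooth kernel from

$$(A_1+A_2k)\kappa_\nu(\sin\theta)+r(\sin\theta).$$

Now $C-E_0$ is smooth off the diagonal and $C-E_0\equiv(A-A_1-A_2)\kappa_\nu(\theta)$. By (F3) and Lemma A.1, $C=K_f^\Phi+E_0+S$, which is the first decomposition.

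For the second, we show that $C_n=C-E_0^{(n)}\succeq M/n$ for some $n$. Otherwise there are unit vectors $\mu_n\in H$ with $C_n[\mu_n]\le1/n$, and a subsequence converges weakly to some $\mu$. Since $K_f^\Phi[\mu_n]\ge c>0$ and $S$ is compact, $S[\mu]\le-c$, so $\mu\ne0$. Monotonicity and weak lower semicontinuity give $C_j[\mu]\le0$ for each $j$. Hence $C[\mu]\le0$, contradicting nondegeneracy. ∎

**Lemma A.3.** *A covariance $D$ of type (I) equals $E+\langle U(x),U(y)\rangle$ for some $E\in\mathcal S$ and some smooth $U:\mathbb S^2\to\mathbb R^N$.*

*Proof.* Write $D=K_f^\Phi+S$ as in Lemma A.1. Fix $c\in(0,1/3)$ with $D\succeq3cK_f^\Phi$.

*Step 1: a smooth positive remainder.* We find an even, rapidly decreasing $w:\mathbb R^m\to(0,1]$ such that

$$S+(1-2c)K_{wf}^\Phi\succeq0.\tag{A.2}$$

Let $\hat\mu(\omega)=\int e^{i\langle\omega,\Phi\rangle}d\mu$. Extending $S$ to an element of $C_c^\infty(\mathbb R^{2m})$ gives $S[\mu]=q(\hat\mu)$, where the Hermitian form $q$ has a Schwartz function as its kernel. Let $(\psi_j)$ be dense, in the norm of $H^{\nu+m/2}$, among the $C_c^\infty$ functions that vanish on $\Phi(\mathbb S^2)$.

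Countably many measures with finite moments of all orders integrate a common weight of superpolynomial growth. Hence there is an even, rapidly decreasing $w_1$ with values in $(0,1]$ such that, on $L^2(w_1f)$, the form $q$ is Hilbert–Schmidt and pairing with each $\hat\psi_j$ is continuous. Put $w_n=\min(1,nw_1)$.

If (A.2) fails for every $w_n$, there are measures $\mu_n$ with

$$\int|\hat\mu_n|^2w_nf=1,\qquad q(\hat\mu_n)<-(1-2c).$$

A subsequence of $\hat\mu_n$ converges weakly in $L^2(w_1f)$ to some $h$. Then $\int|h|^2f\le1$ and $q(h)\le-(1-2c)$.

The distribution $T\in H^{-\nu-m/2}$ with Fourier transform $h$ annihilates every $\psi_j$. So $T(\psi)=T(\mathcal E(\psi\circ\Phi))$ for all test functions $\psi$. This says that $h=\hat\mu$ for $\mu=T\circ\mathcal E\in H$. But then $D\succeq3cK_f^\Phi$ gives $q(h)\ge-(1-3c)$, a contradiction.

Put $G=S+(1-c)K_{wf}^\Phi$. This kernel is smooth and $G\succeq cK_{wf}^\Phi$. The difference $D-G$ is stationary, with spectral density at least $cf$.

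*Step 2: finite rank.* Expand $G=\sum_je_j(x)e_j(y)$ in an orthonormal basis of its reproducing kernel Hilbert space. The series converges in $C^\infty$, by Dini's theorem applied to the derivatives on the diagonal.

Fix an integer $k>2\nu$. Call a map $U$ *free* if the vectors $\partial^aU(x)$, $|a|\le k$, are linearly independent at each $x$. Since $wf>0$, we have $G[\mu]>0$ for every nonzero distribution $\mu$ supported at a point. By compactness, $U_0=(e_1,\dots,e_{N_0})$ is free for some $N_0$.

For a smooth kernel $X$, let $\mathcal JX$ be the Taylor polynomial of degree $k$ of $z\mapsto X(\exp_pz,\exp_p(-z))$. It is a section of the bundle of even polynomials of degree at most $k$ on the tangent planes. Define $\mathcal P(U)=\mathcal J\langle U(x),U(y)\rangle$.

Given a section $\tau$, let $X_\tau$ be the symmetric function near the diagonal that equals $\tau_p(z)$ in these coordinates. For free $U$, let $W(y)$ be the solution of least norm of

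$$\langle\partial^aU(y),W(y)\rangle=\tfrac12\,\partial_x^aX_\tau(x,y)\big|_{x=y},\qquad|a|\le k.$$

Then $\langle U(x),W(y)\rangle=\frac12X_\tau+O(|x-y|^{k+1})$. Symmetrizing gives $\mathcal P'(U)W=\tau$.

Both $\mathcal P$ and $(U,\tau)\mapsto W$ are nonlinear differential operators on a compact manifold, hence smooth tame maps. The Nash–Moser theorem (Hamilton, 1982, Theorem III.1.1.3) states that a smooth tame map whose derivative has a smooth tame family of right inverses is locally surjective. So, for large $n$, there are $U_n\to U_0$ in $C^\infty$ with

$$\mathcal P(U_n)=\mathcal P(U_0)+\mathcal J\sum_{j>n}e_j(x)e_j(y).$$

Take $U=(U_n,e_{N_0+1},\dots,e_n)$ and $R_n=G-\langle U(x),U(y)\rangle$. Then $\mathcal JR_n=0$ and $R_n\to0$ in $C^\infty$. Thus $R_n$ has order $k+1$, with bounds tending to zero. By Lemma A.1(a), for large $n$ it changes the spectral density of $D-G$ by at most $cf$. Hence $E=D-G+R_n\in\mathcal S$. ∎

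### A.3. Proof of Theorem 2.1

**Lemma A.4.** *There is $c_0=c_0(\nu)$ with the following property. If $D$ is a covariance of type (I) with constant variance and $aM\preceq D\preceq bM$, where $a>0$, then $\lambda+D\in\mathcal S$ for all $\lambda\ge c_0b^2/a$.*

*Proof.* Put $D'=\log(1+D/\lambda)$. By (F2), $\|D'-D/\lambda\|\lesssim b^2/\lambda^2$ if $c_0$ is large. Increasing $c_0$ gives $D'\succeq aM/(2\lambda)$.

Near the diagonal, write $D=S+X$, where $S$ is smooth and $X$ has every order below $2\nu$. Then

$$D'=\log(1+S/\lambda)+\frac{X}{\lambda+S}+X^2\Psi(S,X)$$

with $\Psi$ smooth. The last term has an order above $2\nu$. By (F3), $D'$ is of type (I).

Lemma A.3 gives $D'=E+\langle U(x),U(y)\rangle$. Since $D'$ and $E$ are constant on the diagonal, $|U|$ is constant. Therefore

$$\lambda+D=\lambda\,e^{|U|^2}\,e^{E}\,e^{-|U(x)-U(y)|^2/2}\in\mathcal S.\qquad∎$$

To prove the theorem, write $C=C_1+E'$ as in Lemma A.2. The function $V(x)=C_1(x,x)$ is smooth. The kernel $D=\lambda_0+C_1-\frac12(V(x)+V(y))$ is constant on the diagonal, and

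$$D[\mu]\ge C_1[\mu]-\frac{\mu(V)^2}{4\lambda_0}.\tag{A.3}$$

For large $\lambda_0$, it is therefore a covariance of type (I). By Lemma A.4, $\lambda+D+E'\in\mathcal S$ for large $\lambda$. This kernel has the same variogram as $C$. ∎

### A.4. Smoothing a phase representation

For a complex random field $v$, write $C_v(x,y)=\operatorname{Re}\mathbb E\,v(x)\overline{v(y)}$. Let $N=\lfloor\nu\rfloor+1$. A uniformly bounded family of random fields is *$\nu$-bounded* if, for each $t\in(0,1]$, each member splits as $v=v'+v''$ with

$$\mathbb E\|v'\|_{L^2}^2+t^{2N}\,\mathbb E\|v''\|_{H^N}^2\lesssim t^{2\nu}.$$

For $\nu<1$, local averaging at scale $t$ shows that it is enough to have

$$\mathbb E|v(x)-v(y)|^2\lesssim r^{2\nu},\qquad r=|x-y|.\tag{A.4}$$

**Lemma A.5.** *Let $u$ be a measurable phase representation of a correlation of Matérn type, winding-free if $1/2<\nu\le1$. For each $\alpha>0$, there are events $\Omega_n$ of probability at least $1-\alpha$ and a $\nu$-bounded sequence of smooth circle-valued fields $v_n$ such that $v_n=1$ off $\Omega_n$ and*

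$$\mathbb E\,\mathbf 1_{\Omega_n}\|v_n-u\|_{L^2}^2\to0.$$

*Proof.* We construct one field $v$ for each small $\varepsilon=1/n$. Implied constants do not depend on $\varepsilon$.

In the first two cases, $\Omega_n$ is the whole probability space and $u$ satisfies (A.4). We extend $u$ by $u(z)=u(z/|z|)$ and use the grid of cubes of side $\varepsilon$ in $\mathbb R^3$. We let $b$ be uniform on $[0,\varepsilon]^3$ and independent of $u$.

*Case $\nu\le1/2$.* On each cube, let $\varphi_0\in[0,2\pi)$ be the argument of $u$ at the center. The field $v_0(x)=e^{i\varphi_0(x+b)}$ satisfies

$$\mathbb E|v_0(x)-v_0(y)|^2\lesssim\min(1,r/\varepsilon)(r+\varepsilon)^{2\nu}\lesssim r^{2\nu}.$$

Let $\varphi_w$ be a mollification of $\varphi_0$ at scale $w=2^{-j}\varepsilon$, where $j$ is independent of $(u,b)$ and uniform on $\{n,\dots,2n\}$. Put $v(x)=e^{i\varphi_w(x+b)}$.

Given $w$, the point $x+b$ is within $2w$ of a face with probability $O(w/\varepsilon)$. For $r\ge w$, replacing $v_0$ by $v$ thus adds $O(w/\varepsilon)$ to the bound. For $r<w$, the estimate $|\nabla\varphi_w|\lesssim1/w$ gives the bound $O(r^2/(w\varepsilon))$. Both are

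$$O\big((r/\varepsilon)\min(w/r,\,r/w)\big).$$

The average over $j$ is $O(r/(n\varepsilon))=O(r)$, which proves (A.4). Finally, $\mathbb E|v(x)-u(x)|^2\lesssim2^{-n}+\varepsilon^{2\nu}$.

*Case $1/2<\nu<1$.* Let $\Gamma$ be the graph formed by the edges of the cubes within $10\varepsilon$ of $\mathbb S^2$. Since $u$ is winding-free, its continuous version on $\Gamma$ is $e^{i\varphi}$ with $\varphi$ continuous. Normalize $\varphi$ to lie in $[0,2\pi)$ at a fixed vertex.

Divide the edges into equal intervals, so short that with probability at least $1-\varepsilon$ the oscillation of $\varphi$ is at most $\pi$ on each of them. On this event, let $\tilde\varphi$ be the piecewise linear interpolant of $\varphi$. Otherwise let $\tilde\varphi=0$. The increment of $\tilde\varphi$ across an interval is at most $\pi/2$ times that of $u$ in modulus. Hence $e^{i\tilde\varphi}$ satisfies (A.4) on $\Gamma$.

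In each cube, use centered and rescaled coordinates $\zeta\in[-\frac12,\frac12]^3$. Let $\varrho$ be the median of $|\zeta_1|,|\zeta_2|,|\zeta_3|$. Let $\Pi$ replace each $\zeta_i$ by $\zeta_i/(2\varrho)$, truncated to $[-\frac12,\frac12]$. These definitions agree on common faces, and $\Pi$ retracts $\{\varrho>0\}$ onto the edges. Moreover,

$$|\Pi z-\Pi z'|\lesssim|z-z'|/\varrho(z),\qquad\mathbb P\{\varrho(x+b)<t\}\lesssim t^2.$$

The first bound follows by differentiation when $|z-z'|\le\varepsilon\varrho(z)/2$, and from $|\Pi z-z|\lesssim\varepsilon$ otherwise. Since $\nu<1$, the mean of $\varrho(x+b)^{-2\nu}$ is finite. So $\exp(i\tilde\varphi(\Pi(x+b)))$ satisfies (A.4).

Multiply this phase by $\chi(\varrho(x+b)/t)$, where $\chi$ is smooth, zero on $[0,1/2]$ and one on $[1,\infty)$. The new phase has Lipschitz constant at most $c_\varepsilon/t$, with $c_\varepsilon$ deterministic. It differs from the old one at $x$ or $y$ with probability $O(t^2)$. The bound (A.4) therefore increases by $O(t^2(c_\varepsilon r/t)^{2\nu})$, which is $O(r^{2\nu})$ for small $t\le\varepsilon$.

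Finally, mollify the phase at a very small scale. This preserves (A.4): the Lipschitz bound handles small $r$, and uniform closeness handles the other $r$. The resulting $v$ is smooth, and $\mathbb E|v(x)-u(x)|^2\lesssim\varepsilon$.

*Case $\nu>1$.* Let $u_t$ be obtained by multiplying the harmonics of degree $k$ in $u$ by $\chi(tk)$, where $\chi$ is now smooth, one on $[0,1]$ and zero on $[2,\infty)$. Since $|u|=1$, we have $\|\nabla^ju_t\|_\infty\lesssim t^{-j}$ for $j\ge0$ (Dai and Xu, 2013, Section 2.6). Since $\|C_u\|<\infty$,

$$\mathbb E|u(x)-u_t(x)|^2\lesssim t^{2\nu},\qquad\mathbb E\|u_t\|_{H^N}^2\lesssim t^{2\nu-2N}.$$

Let $\Theta:\mathbb C\to\mathbb C$ be smooth, with $\Theta(z)=z/|z|$ for $|z|\ge1/2$. Moser's inequality gives $\|\Theta(u_t)\|_{H^N}\lesssim1+\|u_t\|_{H^N}$. Taking $v''=\Theta(u_{\max(t,\varepsilon)})$ shows that the fields $\Theta(u_\varepsilon)$ are $\nu$-bounded.

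If $|u_\varepsilon|<1/2$ at a point, then $|u-u_\varepsilon|\ge1/4$ on a disc of radius $c\varepsilon$ around it. By Markov's inequality, such a point exists with probability $O(\varepsilon^{2\nu-2})$. Let $\Omega_n$ be the event that there is none, and take $v=\Theta(u_\varepsilon)$ on $\Omega_n$.

*Case $\nu=1$.* The estimates of the previous case remain valid. Tile $\mathbb S^2$ by $O(\varepsilon^{-2})$ cells, obtained by projecting a square grid of mesh $\varepsilon$ from the surface of a cube. Call a cell *bad* if $|u_\varepsilon|<1/2$ somewhere in it, or if $|u-u_\varepsilon|\ge1/2$ somewhere on its boundary. On the edges we use the continuous version of $u$.

By the disc argument, the expected number of cells of the first kind is $O(1)$. The field $u-u_\varepsilon$ has second moment $O(\varepsilon^2)$, and its mean square increments are at most a constant times

$$\sum_{k>1/\varepsilon}k^{-3}\min(1,k^2r^2)\lesssim\varepsilon^2(r/\varepsilon)^{3/2}.$$

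By Kolmogorov's criterion, its supremum on an edge has second moment $O(\varepsilon^2)$. So the expected number of bad cells is $O(1)$. Let $\Omega_n$ be the event that there are at most $c/\alpha$ of them, with $c$ large.

On $\Omega_n$, cover the bad cells by at most $c/\alpha$ discs of a common radius $\rho$ whose centers are at least $20\rho$ apart. This is possible with $10\varepsilon\le\rho\le c_\alpha\varepsilon$: whenever two centers are too close, delete one and multiply $\rho$ by $21$.

The annulus of radii $\rho$ and $10\rho$ around a center meets no bad cell. Consider the union of the cells that meet the concentric disc of radius $2\rho$. Its boundary is a sum of edge cycles and goes once around the annulus. Along these cycles $u_\varepsilon$ has the same winding numbers as $u$, namely zero. Hence $\Theta(u_\varepsilon)=e^{i\psi}$ on the annulus, with $|\nabla^j\psi|\le c_{\alpha,j}\varepsilon^{-j}$ for $j\ge0$.

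Multiply $\psi$ by a cutoff that vanishes within radius $2\rho$ and equals one beyond $3\rho$. Doing this at each center gives a smooth circle-valued field $v$ with

$$\|v-\Theta(u_\varepsilon)\|_{L^2}^2+\varepsilon^4\|v-\Theta(u_\varepsilon)\|_{H^2}^2\le c_\alpha\varepsilon^2.$$

Add this difference to $v'$ when $t\ge\varepsilon$, and to $v''$ when $t<\varepsilon$. This shows that the fields $v$ are $1$-bounded, and the convergence follows as well. ∎

The next lemma turns $\nu$-boundedness into a bound in the norm of (F1). For small $\eta>0$, let $Q$ be uniform on the ball of radius $\eta$ around the $3\times3$ identity matrix, and put

$$X^\eta(x,y)=\mathbb E\,X(Q\cdot x,Q\cdot y).$$

**Lemma A.6.** *For fixed $\eta$, the norms $\|C_v^\eta\|$ are bounded over any $\nu$-bounded family.*

*Proof.* By a partition of unity and a rotation, it is enough to bound $C_v^\eta[\mu]$ for smooth $\mu$ supported near the north pole. Use the coordinates $z=(x_1,x_2)/x_3$, and factor

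$$Q=\lambda\begin{pmatrix}T&b\\0&1\end{pmatrix}\begin{pmatrix}I&0\\a^\top&1\end{pmatrix}.$$

The triple $(T,b,a)$ has a bounded density supported near $(I,0,0)$. The right factor maps $\mu$ to a measure $\mu_a$ of comparable norm in $H$. The left factor acts as $z\mapsto Tz+b$.

Let $e$ be $v$ multiplied by a fixed cutoff in this chart, and let hats denote Fourier transforms in $\mathbb R^2$. Plancherel's identity in $b$ bounds $C_v^\eta[\mu]$ by a constant times

$$\sup_a\int\!\!\int\mathbb E|\hat e(\xi)|^2\,|\hat\mu_a(T^\top\xi)|^2\,d\xi\,dT,$$

where $T$ ranges over a neighborhood of the identity. For fixed $\xi$, the image of $dT$ under $\zeta=T^\top\xi$ has density $O(|\xi|^{-2})$ and is supported where $|\zeta|\asymp|\xi|$. The integral is therefore at most a constant times

$$\int|\hat\mu_a(\zeta)|^2\Big(|\zeta|^{-2}\int_{|\xi|\asymp|\zeta|}\mathbb E|\hat e(\xi)|^2d\xi\Big)d\zeta.$$

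The bracket is $O(\langle\zeta\rangle^{-2-2\nu})$. This follows from $\nu$-boundedness with $t=1/|\zeta|$ when $|\zeta|\ge1$, and from $|\hat e|\lesssim1$ otherwise. ∎

### A.5. Proof of Theorem 2.2

*Necessity.* If $C+\delta\in\mathcal S$, Bochner's theorem shows that $(C+\delta)/(1+\delta)$ has the phase representation $u_\delta=e^{i\langle\omega,\Phi\rangle}$, with $\omega$ random. We have

$$\mathbb E|u_\delta(x)-u_\delta(y)|^2\le2(1-C(x,y)).$$

Along a sequence $\delta\to0$, the finite-dimensional distributions converge on a countable dense set. By the displayed bound they converge everywhere, and the limit $u$ is a phase representation of $C$.

If $\nu>1/2$, the same bound and Kolmogorov's criterion make the restrictions of $u_\delta$ to a Lipschitz loop tight in the uniform topology. The winding number is continuous in that topology and vanishes for each $u_\delta$. So $u$ is winding-free.

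*Sufficiency.* Let $\mathcal D$ be the convex set of smooth kernels $\Delta$ with $C+\Delta\in\mathcal S$. It is nonempty by Lemma A.2. We first show that

$$d:=\inf_{\Delta\in\mathcal D}\|\Delta\|=0.\tag{A.5}$$

Suppose that $d>0$. The dual of the space of compact symmetric forms on $H$ is the symmetric trace class. So the Hahn–Banach theorem gives a functional

$$\Lambda(X)=\sum_i\lambda_iX[\mu_i],\qquad\sum_i|\lambda_i|=1,\quad\|\mu_i\|_H=1,$$

with $\Lambda\ge d$ on $\mathcal D$. This formula defines $\Lambda$ on all kernels of finite norm. By (F1), $\Lambda$ is continuous along norm-bounded sequences that converge in $L^1$.

Write $C=E+S$ as in Lemma A.2. For each smooth real function $\varphi$, the kernel $\cos(\varphi(x)-\varphi(y))+E^{(n)}-C$ belongs to $\mathcal D$. Letting $n\to\infty$ gives

$$\Lambda\big(\cos(\varphi(x)-\varphi(y))\big)\ge\Lambda(C)+d.\tag{A.6}$$

Take $v_n$ and $\Omega_n$ from Lemma A.5, with $Q$ independent of them. Since $\mathbb S^2$ is simply connected, every realization of $v_n(Q\cdot x)$ has a smooth real phase. By Lemma A.6 and Fubini's theorem, we may take expectations in (A.6), which gives

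$$\Lambda(C_{v_n}^\eta)\ge\Lambda(C)+d.$$

Let $\tilde u_n$ equal $u$ on $\Omega_n$ and $1$ elsewhere. The differences $C_{v_n}^\eta-C_{\tilde u_n}^\eta$ are bounded in norm and tend to zero in $L^1$. Thus

$$\liminf_n\Lambda(C_{\tilde u_n}^\eta)\ge\Lambda(C)+d.$$

Uniformly in $n$ and $\alpha$, we have $0\preceq C_{\tilde u_n}\preceq C+1$ and $|C_{\tilde u_n}-C|\le2\alpha$. Letting $\alpha\to0$ gives $\Lambda(C^\eta)\ge\Lambda(C)+d$. For small $\eta$ this contradicts (A.1), so (A.5) holds.

Now fix $\delta>0$. Write $C=C_1+E'$ as in Lemma A.2, with $aM\preceq C_1\preceq bM$. For $t\in(0,1)$, choose $\Delta\in\mathcal D$ with $\|\Delta\|\le at/2$, and put $D=tC_1-(1-t)\Delta$. Then

$$\tfrac12at\,M\preceq D\preceq2bt\,M,$$

so $D$ is a covariance of type (I). Its variance is constant, because $C$ and all members of $\mathcal S$ have constant variance. By Lemma A.4, $\delta+D\in\mathcal S$ as soon as $8c_0b^2t/a\le\delta$. Hence

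$$C+\delta=(1-t)(C+\Delta)+tE'+(\delta+D)\in\mathcal S.\qquad∎$$

It remains to justify the formula for the infimum of the variances in Section 2.2. If $Y$ has variance $\sigma^2$, then $e^{i\langle\omega,\Phi\rangle}$ is a winding-free phase representation of $1-\gamma/\sigma^2$.

Conversely, suppose that $1-\gamma/\sigma^2$ has the required representation, and let $\sigma'>\sigma$. Mixing $u$ with the constant $1$ gives one for $1-\gamma/\sigma'^2$. For large $\lambda$, the kernel $\sigma'^2-\gamma$ is a convex combination of $\sigma^2-\gamma\succeq0$ and $\lambda-\gamma$, and $\lambda-\gamma\succeq cM$ as in (A.3). So $1-\gamma/\sigma'^2$ is of Matérn type, and Theorem 2.2 applies to it.

### A.6. Proof of Proposition 2.3

Let $\xi$ be a standard complex Gaussian vector in $\mathbb C^3$. By Haagerup (1987), the field $\langle\xi,x\rangle/|\langle\xi,x\rangle|$ is a phase representation of

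$$P=\frac\pi4\cos\theta\;{}_2F_1\!\left(\tfrac12,\tfrac12;2;\cos^2\theta\right).$$

The correlation $M\in\mathcal S$ has one too, and hence so does the mixture $C_\eta$.

By Abramowitz and Stegun (1972, formula 15.3.11), near $\theta=0$ the kernel $P$ is a smooth kernel plus $\frac14\theta^2\log\theta^2$ plus a kernel of order $3$. The same is true of $\kappa_1(\theta)$. Also $P(x,-y)=-P(x,y)$. Thus (II) holds for $C_\eta$, with $(A,B)=(\eta,0)$ if $\nu<1$ and $(A,B)=(1,\eta-1)$ if $\nu=1$. Clearly $C_\eta\succeq\eta M$.

Suppose that winding-free representations $u_\eta$ exist along a sequence $\eta\to0$. On the equator, put $X_\eta(x)=u_\eta(x)+u_\eta(-x)$. Since $1-C_\eta\lesssim\theta^{\min(2\nu,3/2)}$ uniformly in $\eta$, these processes are tight in the uniform topology. Moreover,

$$\mathbb E|X_\eta(x)|^2=2+2C_\eta(x,-x)\le4\eta.$$

Hence $\sup|X_\eta|\to0$ in probability. However, $u_\eta$ has a continuous real phase on the equator, and this phase takes equal values at some pair of antipodal points. There $|X_\eta|=2$, a contradiction. ∎

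## References

Abramowitz, M., Stegun, I.A., 1972. Handbook of Mathematical Functions. Dover, New York.

Alegría, A., Emery, X., Lantuéjoul, C., 2020. The turning arcs: a computationally efficient algorithm to simulate isotropic vector-valued Gaussian random fields on the $d$-sphere. Stat. Comput. 30, 1403–1418.

Aru, J., Jego, A., Junnila, J., 2022. Density of imaginary multiplicative chaos via Malliavin calculus. Probab. Theory Related Fields 184, 749–803.

Bethuel, F., 1991. The approximation problem for Sobolev maps between two manifolds. Acta Math. 167, 153–206.

Bornn, L., Shaddick, G., Zidek, J.V., 2012. Modeling nonstationary processes through dimension expansion. J. Amer. Statist. Assoc. 107, 281–289.

Bourgain, J., Brezis, H., Mironescu, P., 2000. Lifting in Sobolev spaces. J. Anal. Math. 80, 37–86.

Brezis, H., Mironescu, P., 2015. Density in $W^{s,p}(\Omega;N)$. J. Funct. Anal. 269, 2045–2109.

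Dai, F., Xu, Y., 2013. Approximation Theory and Harmonic Analysis on Spheres and Balls. Springer, New York.

Emery, X., Furrer, R., Porcu, E., 2019. A turning bands method for simulating isotropic Gaussian random fields on the sphere. Statist. Probab. Lett. 144, 9–15.

Gneiting, T., 2013. Strictly and non-strictly positive definite functions on spheres. Bernoulli 19, 1327–1349.

Grone, R., Pierce, S., Watkins, W., 1990. Extremal correlation matrices. Linear Algebra Appl. 134, 63–70.

Haagerup, U., 1987. A new upper bound for the complex Grothendieck constant. Israel J. Math. 60, 199–224.

Hamilton, R.S., 1982. The inverse function theorem of Nash and Moser. Bull. Amer. Math. Soc. 7, 65–222.

Junnila, J., Saksman, E., Webb, C., 2019. Decompositions of log-correlated fields with applications. Ann. Appl. Probab. 29, 3786–3820.

Lindgren, F., Rue, H., Lindström, J., 2011. An explicit link between Gaussian fields and Gaussian Markov random fields: the stochastic partial differential equation approach. J. R. Stat. Soc. Ser. B 73, 423–498.

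Matheron, G., 1973. The intrinsic random functions and their applications. Adv. Appl. Probab. 5, 439–468.

Nash, J., 1956. The imbedding problem for Riemannian manifolds. Ann. of Math. 63, 20–63.

Perrin, O., Meiring, W., 2003. Nonstationarity in $\mathbb R^n$ is second-order stationarity in $\mathbb R^{2n}$. J. Appl. Probab. 40, 815–820.

Perrin, O., Schlather, M., 2007. Can any multivariate Gaussian vector be interpreted as a sample from a stationary random process? Statist. Probab. Lett. 77, 881–884.

Perrin, O., Senoussi, R., 2000. Reducing non-stationary random fields to stationarity and isotropy using a space deformation. Statist. Probab. Lett. 48, 23–32.

Porcu, E., Senoussi, R., Mendoza, E., Bevilacqua, M., 2020. Reduction problems and deformation approaches to nonstationary covariance functions over spheres. Electron. J. Stat. 14, 890–916.

Sampson, P.D., Guttorp, P., 1992. Nonparametric estimation of nonstationary spatial covariance structure. J. Amer. Statist. Assoc. 87, 108–119.

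Seeley, R.T., 1967. Complex powers of an elliptic operator. Proc. Sympos. Pure Math. 10, 288–307.

Shinozuka, M., 1971. Simulation of multivariate and multidimensional random processes. J. Acoust. Soc. Am. 49, 357–367.

Taylor, M.E., 1996. Partial Differential Equations I–III. Springer, New York.
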